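\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}

\title{Largest risk improvement over the invariant estimator of the entropy of several exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Entropy is a standard measure of uncertainty in life testing. We consider its estimation under squared error loss from $k$ exponential samples of size $n$ with unknown locations and a common scale. The Stein-type estimator of Patra, Bajpai and Misra dominates the minimum risk invariant estimator (MRIE), but saves at most a fraction $2/(n-1)$ of its risk. We ask what fraction can be saved at a prescribed parameter point by an arbitrary estimator that is nowhere worse than the MRIE. A lower bound for the risk and a matching construction show that, for fixed $k$ and $n\to\infty$, the answer has exact order $\sqrt{\ln n/n}$. We find the constant for $k=1,2$, and determine it within a factor $1.3$ for $k\ge3$. The estimators attaining this order are not scale equivariant. We also treat savings that must hold on a shrinking interval of scales. If the saving must hold at every scale and $k\le2$, the Stein-type estimator is asymptotically best at its target locations. The results extend to record values, Type-II censoring and progressive Type-II censoring.
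\end{abstract}

\section{Introduction}
Entropy is used in reliability and life testing to describe the uncertainty of a lifetime. For a two-parameter exponential distribution with scale $\sigma$, the Shannon and R\'enyi entropies both equal $\ln\sigma$ plus a known constant. So their estimation is a problem about a scale parameter with unknown location. Stein \cite{stein64} found that the best affine equivariant estimator of a normal variance is inadmissible. The exponential case was treated in \cite{arnold,zidek,brewster}, and general methods of improvement were given in \cite{bz,kubokawa}. Madi and Tsui \cite{madi} considered the common scale of several exponential populations. Patra, Bajpai and Misra \cite{pbm} proposed Stein-type and Brewster--Zidek-type estimators of $\ln\sigma$ in that model, and their simulations show the improvement fading as the sample size grows. Recently Kourouklis \cite{kour} gave a unified treatment of scale and entropy estimation in scale mixtures.

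Less is known about how large an improvement can be. For the normal variance, the size of the improvement given by scale equivariant estimators was studied in \cite{rukhin,ra}. A separate line of work shrinks an estimator towards a guessed value of the estimand \cite{thompson}. Hodges and Lehmann \cite{hl}, Efron and Morris \cite{em} and Bickel \cite{bickel} studied the gain that such prior information gives in return for an increase in the maximum risk. Bickel's problem of doing well at a point is the closest to ours. Here, however, no increase in the maximum risk is allowed. We do not know of an earlier determination of the order in $n$ of the largest improvement among all estimators.

Let $X_{i1},\dots,X_{in}$, $i=1,\dots,k$, be independent samples, where $k\ge1$, $n\ge2$, and the $i$-th population has density $\sigma^{-1}e^{-(x-\theta_i)/\sigma}$ for $x>\theta_i$. Let $X_{i(1)}$ be the $i$-th sample minimum. Put $X_i=nX_{i(1)}$ and $S=\sum_{i,j}(X_{ij}-X_{i(1)})$. With $X=(X_1,\dots,X_k)$, the statistic $(X,S)$ is sufficient, and
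\begin{equation}\label{model}
X_i=\beta_i+\sigma E_i,\qquad S=\sigma V,\qquad \beta_i=n\theta_i,\qquad m=k(n-1).
\end{equation}
Here the $E_i$ are standard exponential, $V\sim Gamma(m,1)$, and all are independent. The loss is $(T-\ln\sigma)^2$ throughout. By the Rao--Blackwell theorem it is enough to consider estimators $T(X,S)$. We write $x>0$ if all coordinates of $x$ are positive, and then $|x|=\sum x_i$.

The MRIE is $T_0=\ln S-\psi(m)$, where $\psi$ is the digamma function. Its risk is the constant $\tau^2=\psi'(m)$, which satisfies $\tau^2\ge1/m$ and $m\tau^2\to1$. The Stein-type estimator of \cite{pbm} is
\begin{equation}\label{stein}
T^*=T_0-\phi^*,\qquad \phi^*=\big(\psi(kn)-\psi(m)-\ln(1+|X|/S)\big)_+\one(X>0).
\end{equation}
Define the relative improvement of $T$ by
\[
D_T(\beta,\sigma)=1-\tau^{-2}E_{\beta,\sigma}(T-\ln\sigma)^2 .
\]
Thus $100D_T$ is the percentage risk improvement of \cite{pbm}. We call $T$ \emph{improved} if $D_T\ge0$ on all of $\mathbb R^k\times(0,\infty)$. The quantities studied in this paper are
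\[
I_n(\ell)=\sup_{T\ \text{improved}}\ \inf_{|\ln\sigma|\le\ell/2}D_T(0,\sigma),\qquad 0\le\ell\le\infty .
\]
The target $(0,1)$ can be moved to any $(\beta_0,\sigma_0)$ by passing to $T((X-\beta_0)/\sigma_0,S/\sigma_0)+\ln\sigma_0$. Hence $I_n(0)$ is the supremum of $D_T$ over all improved estimators and all parameter points.

The constants in our results are given by the following lemma. From now on $W\sim Gamma(k,1)$.

\begin{lemma}\label{const}
The function $J(c)=E[\{2W-(c-W)^2\}\one(W<c)]$ has a unique positive zero $c_k$. We have $c_k>k$, $J>0$ on $(0,c_k)$, and
\begin{equation}\label{kappa}
\kappa_k:=2E(c_k-W)_+=\frac{E(c_k-W)_+^2}{c_k-k}.
\end{equation}
Moreover $\kappa_k\ge1.55\sqrt k$ for $k\ge3$.
\end{lemma}
\pf Let $F$ be the distribution function of $W$. Since $E(c-W)_+=(c-k)F(c)+cF'(c)$, we get $J'(c)=2(k-c)F(c)$. As $J(0)=0$, the statements about the sign of $J$ follow. Integration gives $J(c)=E(c-W)_+^2-2(c-k)E(c-W)_+$, and hence (\ref{kappa}). Finally, $(a+b)_+^2\ge4ab_+$ for $a>0$. So by Stirling's formula
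\[
\kappa_k\ge4E(k-W)_+=4k^ke^{-k}/\Gamma(k)\ge4\sqrt{k/(2\pi)}\,e^{-1/(12k)},
\]
which gives the last statement. \eop

\begin{example}\label{ex1}
For $k=1$, $c_1$ solves $c=2(1-e^{-c})$ and $\kappa_1=c_1\approx1.594$. For $k=2$, $c_2$ solves $2-(c-2)^2=2(c^2+c-1)e^{-c}$. Thus $c_2\approx2.938$ and $\kappa_2\approx2.40$.
\end{example}

Put $\bar\kappa_k=\kappa_k$ for $k\le2$ and $\bar\kappa_k=2\sqrt k$ for $k\ge3$. Our main result is that, for fixed $k$ and $n\to\infty$,
\begin{equation}\label{main}
\frac{\kappa_k+o(1)}{2\pi}\sqrt{\frac{\ln n}{2kn}}\ \le\ I_n(0)\ \le\ \frac{\bar\kappa_k+o(1)}{2\pi}\sqrt{\frac{\ln n}{2kn}} .
\end{equation}
For comparison, if $\beta=0$ is known, the best scale equivariant estimator has risk $\psi'(kn)$. So every scale equivariant estimator, including both types in \cite{pbm}, has
$D_T(0,\sigma)\le1-\psi'(kn)/\psi'(m)\le1/(n-1)$.

The paper is arranged as follows. Section \ref{sec2} proves the lower bounds for the risk. Section \ref{sec3} gives a simple improved estimator with a gain of order $n^{-1/2}$, and Section \ref{sec4} constructs one with a gain of the order in (\ref{main}). The bounds are combined in Section \ref{sec5}. Section \ref{sec6} treats special sampling schemes, and Section \ref{sec7} concludes.

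\section{Lower bounds for the risk of improved estimators}\label{sec2}
In all asymptotic statements $k$ is fixed. The letter $C$ denotes constants that may depend on $k$ and on the fixed tuning constants, but not on $n$, $T$ or $(\beta,\sigma)$.

Write $u=\ln\sigma$ and $T_0=u+\tau\xi$. The variable $\xi$ has mean $0$ and variance $1$, and is independent of $X$. Let $f$ be its density and put $h(t)=\int_t^\infty sf(s)\,ds$. Then $h$ is a probability density, increasing for $t<0$ and decreasing for $t>0$. For a function $b$ of bounded variation, integration by parts gives Stein's identity (see \cite{stein86})
\begin{equation}\label{ibp}
E[\xi\,b(t+\xi)]=\int h(s-t)\,db(s).
\end{equation}
We use the Fourier transform $\hat f(\omega)=\int e^{i\omega s}f(s)\,ds$. Part (1) below is an instance of the bound for a Stein kernel by a Poincar\'e constant in \cite{cfp}. We include a direct proof.

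\begin{lemma}\label{fh}
\begin{itemize}
\item[(1)] For $m\ge2$, $\tau^2\int h^2/f\le1/(m-1)$.
\item[(2)] For real $\omega$ and $0\le j\le3$, $|\hat f^{(j)}(\omega)|\le C(1+|\omega|)^3(1+\omega^2/m)^{-m/2}$. For large $m$, $\hat h$ is analytic on the complex disc $|\omega|\le\ln m$, and $e^{\omega^2/2}\hat h(\omega)\to1$ uniformly there. Both $f$ and $h$ tend to the standard normal density, uniformly and in $L^1$.
\item[(3)] For large $m$,
\begin{align}
h(\pm(t+s))&\le Ce^{-s/4}h(\pm t), && s,t\ge0,\label{tail}\\
f(t)&\le C\{h(t-1)+h(t+1)\}, && t\in\mathbb R.\label{fbyh}
\end{align}
\end{itemize}
\end{lemma}
\pf \textbf{(1)} We have $f'(s)/f(s)=\tau(m-e^{\psi(m)+\tau s})$. The function $a=f'/f-\tau$ satisfies $a'+a^2-af'/f=-(m-1)\tau^2$. Also $\int h'^2/f=\int s^2f(s)\,ds=1$. Integration by parts gives
\[
0\le\int\frac{(h'-ah)^2}{f}=1-(m-1)\tau^2\int\frac{h^2}{f}.
\]
The boundary terms vanish because $h(s)=O(|s|f(s))$ as $|s|\to\infty$.

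\textbf{(2)} Let $e_j=1/\{\tau(m+j)\}$ for $j\ge0$. Then $\sum e_j^2=1$ and $e_j^2\le1/m$. The product formula for the gamma function gives
\[
\hat f(\omega)=\prod_{j\ge0}\frac{\exp(ie_j\omega)}{1+ie_j\omega},\qquad
\hat h(\omega)=-\frac{\hat f'(\omega)}{\omega}=\hat f(\omega)\sum_{j\ge0}\frac{e_j^2}{1+ie_j\omega}.
\]
For real $\omega$, concavity gives $\ln(1+e_j^2\omega^2)\ge me_j^2\ln(1+\omega^2/m)$. So $|\hat h|\le|\hat f|\le(1+\omega^2/m)^{-m/2}$. The first three derivatives of $\ln\hat f$ are bounded by $|\omega|$, $1$ and $2$, which proves the first claim. On the disc, $\ln\hat f=-\omega^2/2+O(|\omega|^3/\sqrt m)$ and $\hat h/\hat f=1+O(|\omega|/\sqrt m)$. The last claim follows from Fourier inversion, dominated convergence and Scheff\'e's theorem.

\textbf{(3)} The function $f'(s)/f(s)$ decreases in $s$ and tends to $-s$ as $m\to\infty$. So for large $m$ we have $f(y+s)\le e^{-s/2}f(y)$ when $y\ge1$ and $s\ge0$. Hence $h(t+1+s)\le(1+s)e^{-s/2}h(t+1)$ for $s,t\ge0$, and (\ref{tail}) follows by the monotonicity of $h$. For $t\ge2$ we have $h(t-1)\ge\int_{t-1}^tsf(s)\,ds\ge f(t)$. The negative half-line is treated in the same way. For $|t|\le2$, (\ref{fbyh}) follows from (2). \eop

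The next theorem limits the total improvement over a range of scales. The proof is a Bayes risk argument of van Trees type (see \cite{gl}). The prior exploits the self-decomposability of the exponential law: a decrease of the scale can be hidden from $X$ by randomizing the locations.

\begin{theorem}\label{area}
Put $v_k(c)=E(c-W)_+^2$ for $k\le2$ and $v_k(c)=E(c-W)^2$ for $k\ge3$. If $m\ge2$ and $c>k$, every improved estimator satisfies
\begin{equation}\label{areabd}
\int_{-\infty}^{\infty}D_T(0,e^u)\min\{e^{ku},e^{-(c-k)u}\}\,du\le\frac{v_k(c)}{(c-k)(m-1)} .
\end{equation}
For $c=c_k$ when $k\le2$, and $c=k+\sqrt k$ when $k\ge3$, the right side is $\bar\kappa_k/(m-1)$.
\end{theorem}
\pf For $k\ge3$ let $\Phi(w)=e^{-w}$. For $k\le2$ let $\Phi(w)=e^{-w}$ on $[0,c]$ and $\Phi(w)=e^{-c}(w/c)^{-c}$ for $w>c$. Let $p_{\beta,\sigma}$ be the density of $X$. We claim that
\begin{equation}\label{mix}
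\Phi(|x|)\one(x>0)=\int p_{\beta,1}(x)\,\nu(d\beta)
\end{equation}
for a finite measure $\nu$ with a unit atom at $0$. This is trivial for $k\ge3$. For $k\le2$, the function $\Psi(w)=e^w\Phi(w)$ is nondecreasing and convex, $\Psi'$ is locally Lipschitz, and $\Psi(0)=1$. For $k=2$ we have
\[
\Psi(x_1+x_2)=1+\int_0^{x_1}\Psi'+\int_0^{x_2}\Psi'+\int_0^{x_1}\!\!\int_0^{x_2}\Psi''(\beta_1+\beta_2)\,d\beta_2\,d\beta_1 .
\]
So $\Psi(|x|)$ is the distribution function of a positive measure on $[0,\infty)^2$. Multiplying this measure by $e^{-\beta_1-\beta_2}$ gives $\nu$. For $k=1$ use only the first two terms. The mass of $\nu$ is $\int_{x>0}\Phi(|x|)\,dx$, which is finite since $c>k$.

For $\varepsilon>0$ and $x>0$ define
\[
M(x,u)=\begin{cases}e^{-cu}\,\Phi(|x|e^{-u}),&u\ge0,\\ e^{\varepsilon u}\,\Phi(|x|),&u<0,\end{cases}
\]
and put $M=0$ for other $x$. For $u\ge0$, rescaling (\ref{mix}) shows that $M(\cdot,u)$ is a mixture of the densities $p_{\beta,e^u}$ with weight $e^{-(c-k)u}$ at $\beta=0$. For $\sigma<1$, a standard exponential variable has the law of $\sigma E_1+ZE_2$, where $Z$ is an independent Bernoulli variable with $P(Z=0)=\sigma$. So for $u<0$ also, $M(\cdot,u)$ is a mixture of the $p_{\beta,e^u}$, with weight $e^{(k+\varepsilon)u}$ at $0$. Integrating these mixing measures against $du$ gives a finite prior $\Pi$.

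Write $T=T_0-\phi(X,T_0)$, and put
\begin{align*}
N_0(x,y)&=\int f(s)M(x,y-\tau s)\,ds,\\
N_1(x,y)&=\tau\int sf(s)M(x,y-\tau s)\,ds=-\tau^2\int h(s)\,\partial_uM(x,y-\tau s)\,ds .
\end{align*}
Since $T$ is improved, $E\phi^2\le4\tau^2$ at every parameter point, so Fubini's theorem applies. Completing the square and using the Cauchy--Schwarz inequality, we get
\[
\int D_T\,d\Pi=\tau^{-2}\!\iint(2\phi N_1-\phi^2N_0)\,dx\,dy\le\tau^{-2}\!\iint\frac{N_1^2}{N_0}\,dx\,dy
\le\tau^2\!\int\frac{h^2}{f}\cdot\iint\frac{(\partial_uM)^2}{M}\,dx\,du .
\]
For $u>0$, $-\partial_u\ln M$ equals $(c-|x|e^{-u})_+$ if $k\le2$, and $c-|x|e^{-u}$ if $k\ge3$. So the last double integral is $v_k(c)/(c-k)+\varepsilon\nu(\mathbb R^k)$. As $D_T\ge0$, we may discard the part of $\Pi$ with $\beta\ne0$. Now use Lemma \ref{fh}(1) and let $\varepsilon\to0$. The last statement follows from (\ref{kappa}) and $E(c-W)^2=(c-k)^2+k$. \eop

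Theorem \ref{area} bounds the area under the improvement curve. We now show that this area cannot be concentrated in a peak narrower than order $(n\ln n)^{-1/2}$.

\begin{theorem}\label{peak}
For fixed $k$ and $n\to\infty$, the upper bound for $I_n(0)$ in (\ref{main}) holds.
\end{theorem}
\pf Let $T$ be improved and take $\beta=0$. Put $N=kn$, $\tau_1^2=\psi'(N)$, $t=u/\tau_1$ and
\[
Y=\{\ln(S+|X|)-\psi(N)\}/\tau_1 .
\]
In this proof $f$ and $h$ refer to the shape $N$ in place of $m$. Then $Y$ has density $f(y-t)$, and it is independent of the ancillary statistic $X/(S+|X|)$. Write $T/\tau_1=Y-\phi$ and $a_j(y)=E(\phi^j\mid Y=y)$ for $j=1,2$. These functions are free of $t$, and $a_1^2\le a_2$. With $\delta=\tau^2/\tau_1^2-1=O(1/n)$ we have
\begin{equation}\label{G}
G(t):=(1+\delta)D_T(0,e^{\tau_1t})=\delta+\int\{2(y-t)a_1(y)-a_2(y)\}f(y-t)\,dy .
\end{equation}
Here $0\le G\le1+\delta$. Also $\int a_2(y)f(y-t)\,dy$ is bounded in $t$, because the risk is bounded.

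\emph{Step 1: $\phi$ is small.} Let $\rho(t)=e^{-|t-t_0|/\sqrt n}$, with $t_0$ arbitrary. For large $n$, (\ref{ibp}) and Lemma \ref{fh} give
\[
\Big|\int(y-t)f(y-t)\rho(t)\,dt\Big|\le Cn^{-1/2}\rho(y),\qquad \int f(y-t)\rho(t)\,dt\ge\tfrac12\rho(y).
\]
So $\int G\rho\ge0$ implies
\[
\tfrac12\int a_2\rho\le2\delta\sqrt n+Cn^{-1/2}\int|a_1|\rho\le\tfrac14\int a_2\rho+Cn^{-1/2}.
\]
Therefore, on every interval of length one,
\begin{equation}\label{local}
\int a_2\le Cn^{-1/2},\qquad\int|a_1|\le Cn^{-1/4}.
\end{equation}

\emph{Step 2: high frequencies are negligible.} Fix $\eta>0$ and let $\Omega^2=\frac12(1+\eta)\ln n$. Let $\zeta$ be a smooth even function, equal to $1$ on $[-\Omega,\Omega]$ and $0$ outside $[-\Omega-1,\Omega+1]$. Choose it so that $\zeta$ and its first three derivatives are bounded by $C$. Split $f=f_0+f_1$ with $\hat f_0=\zeta\hat f$. Take $\gamma<1$ with $\gamma(1+\eta)>1$. By Lemma \ref{fh}(2),
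\[
(1+|s|)^3|f_1(s)|\le C\int_{|\omega|\ge\Omega}(1+|\omega|)^3\Big(1+\frac{\omega^2}N\Big)^{-N/2}d\omega
\le C\Big(1+\frac{\Omega^2}N\Big)^{-\gamma N/2}=o(n^{-1/4}).
\]
Let $G_1$ be the integral in (\ref{G}) with $f_1$ in place of $f$. By (\ref{local}), $\|G_1\|_\infty=o(n^{-1/2})$. The function $G_0=G-G_1$ is bounded and continuous, and its Fourier transform is supported in $[-\Omega-1,\Omega+1]$.

\emph{Step 3: height is controlled by area.} Let $\Lambda(t)=\{\sin(t/4)/(t/4)\}^4$ and $P=(G_0+\|G_1\|_\infty)\Lambda$. Then $P\ge G\Lambda\ge0$, $P(t)=O(t^{-4})$, and $\hat P(\omega)=0$ for $|\omega|\ge\Omega+2$. Poisson summation gives the classical inequality of Fej\'er type
\[
G(0)\le P(0)\le\sum_{j\in\mathbb Z}P\Big(\frac{2\pi j}{\Omega+2}\Big)=\frac{\Omega+2}{2\pi}\int P .
\]
The range $|t|\le n^{1/4}$ corresponds to $u=o(1)$. So by Theorem \ref{area},
\[
\int P\le\int_{|t|\le n^{1/4}}G+O(n^{-3/4})+2\|G_1\|_\infty\int\Lambda\le\frac{\bar\kappa_k+o(1)}{\sqrt{kn}} .
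\]
All error terms are uniform in $T$, and $D_T(0,1)\le G(0)$. Since $\eta$ is arbitrary, the theorem follows. \eop

\section{Median type improved estimator}\label{sec3}
In this section we first measure the gain of $T^*$. We then show that a simple modification changes its order. The modification is a limited translation rule in the spirit of \cite{em}, in which the data determine the permitted translation.

\begin{lemma}\label{steinlem}
For all $n\ge2$ and all $(\beta,\sigma)$, $0\le D_{T^*}\le2/(n-1)$. For fixed $k$ and $n\to\infty$, $kn\,D_{T^*}(0,\sigma)\to E(k-W)_+^2$.
\end{lemma}
\pf We have $\tau^2D_{T^*}=E(2\tau\xi\phi^*-\phi^{*2})$. The following conditioning argument is that of \cite{pbm}. Given $X/S=z>0$, the variable $(1+|z|)V$ is $Gamma(kn,1)$ truncated from below, with no truncation if $\beta=0$. Hence $E(\tau\xi\mid X/S=z)\ge\psi(kn)-\psi(m)-\ln(1+|z|)$. It follows that $\tau^2D_{T^*}\ge E\phi^{*2}$, with equality at $\beta=0$. At $\beta=0$ put $W=|X|/\sigma$. Then $0\le\phi^*/\tau^2\le k$ and $\phi^*/\tau^2-(k-W)_+\to0$ in probability. This gives the limit.

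For fixed $X$, the derivative of $\phi^*$ in $\xi$ is $\tau|X|/(S+|X|)$ where $\phi^*>0$. There it is at most $\tau\ln(1+|X|/S)\le\tau k/m$. So (\ref{ibp}) gives $D_{T^*}\le2k/m$. \eop

\begin{theorem}\label{median}
Let $T_1\le T_0$ be an improved estimator. Then $T_M=\mathrm{median}(T_1,0,T_0)$ is improved. If $T_1=T^*$, then for fixed $k$ and $n\to\infty$,
\[
D_{T_M}(0,1)\sim\frac{2E(k-W)_+}{\sqrt{2\pi kn}} .
\]
\end{theorem}
\pf If $u\ge0$, then either $T_M=T_1$ or $T_1\le T_M\le0\le u$. So $|T_M-u|\le|T_1-u|$. In the same way $|T_M-u|\le|T_0-u|$ if $u\le0$. Thus $T_M$ is improved. At $(0,1)$ its loss is $(T_1)_+^2+(T_0)_-^2$. Writing $T_1=T_0-\tau^2g$ with $g$ bounded, we get
\[
D_{T_M}(0,1)=E\{\xi_+^2-(\xi-\tau g)_+^2\}=2\tau E(\xi_+g)+O(\tau^2).
\]
Now use the limit of $g=\phi^*/\tau^2$ found above, the independence of $\xi$ and $W$, and $E\xi_+\to(2\pi)^{-1/2}$. \eop

The gain of $T_M$ is governed by the distance between $T_1$ and $T_0$. So we want $T_1$ to shrink as much as domination permits. For $c>0$ define
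\[
g(x,y)=(c-|x|e^{-y})_+\one(x>0),\qquad T^{(c)}=T_0-\tau^2g(X,T_0).
\]
To first order, $T^*$ corresponds to $c=k$.

\begin{lemma}\label{over}
If $0<c<c_k$, then $T^{(c)}$ is improved for all sufficiently large $n$.
\end{lemma}
\pf By scale equivariance take $\sigma=1$. We have $D_{T^{(c)}}=E(2\tau\xi g-\tau^2g^2)$. By (\ref{ibp}), the conditional expectation given $X=x>0$ with $|x|=w$ is $\tau^2j_n(w)$, where
\[
j_n(w)=\int_{we^{-\tau s}<c}\big\{2we^{-\tau s}h(s)-(c-we^{-\tau s})^2f(s)\big\}\,ds .
\]
By Lemma \ref{fh}(2), uniformly for $0<w\le2c$,
\begin{equation}\label{jn}
j_n(w)=\{2w-(c-w)^2\}\,P\{\tau\xi>\ln(w/c)\}+o(1).
\end{equation}
Let $j_*(w)=\{2w-(c-w)^2-\varepsilon\}\one(w<c-\varepsilon)$. Since $J(c)>0$, we can fix $\varepsilon>0$ so small that $Ej_*(W)>0$ and $2(c-\varepsilon)>\varepsilon^2$.

For large $n$ we have $j_n\ge j_*$ everywhere. For $w<c-\varepsilon$ this follows from (\ref{jn}). For $c-\varepsilon\le w\le ce^{c\tau^2/2}$, the probability in (\ref{jn}) is at least $\frac12-o(1)$, so $j_n(w)>0$. For larger $w$, $g>0$ implies $2\xi>c\tau\ge\tau g$, so $j_n(w)\ge0$.

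By lack of memory, given $X>0$ the sum $|X|$ has the law of $W+\sum(\beta_i)_+$. Its likelihood ratio $L$ with respect to $W$ is nondecreasing. The function $j_*$ changes sign once, from negative to positive, at some $w_*$. Therefore $E[j_*(W)L(W)]\ge L(w_*)Ej_*(W)\ge0$, and the lemma follows. \eop

\begin{example}\label{ex3}
Take $T_1=T^{(c)}$ in Theorem \ref{median}. The same proof gives $D_{T_M}(0,1)\sim2E(c-W)_+/\sqrt{2\pi kn}$. The numerator tends to $\kappa_k$ as $c\uparrow c_k$.
\end{example}

\section{Improved estimator of the best order}\label{sec4}
For $k\le2$, the constant in Example \ref{ex3} is the one in Theorem \ref{area}. It remains to make the peak narrower without losing area or domination. Fix $0<c<c_k$ and $0<\eta<1$, and put
\[
r=\eta/\tau,\qquad t=u/\tau,\qquad \chi(x)=g(x,-2\eta).
\]
We first bound the gain of a variant of the median estimator at every parameter point.

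\begin{lemma}\label{step}
For all sufficiently large $n$, all $s\ge-r$ and all $(\beta,\sigma)$, the estimator $T=T_0-\tau^2g(X,T_0)\one(T_0\ge\tau s)$ satisfies
\[
D_T(\beta,\sigma)\ge2(1-\eta)\,\tau\,h(s-t)\,E_{\beta,\sigma}\chi(X).
\]
\end{lemma}
\pf Put $z=s-t$. Then $D_T=E[(2\tau\xi g-\tau^2g^2)\one(\xi\ge z)]$. Since $g(x,y)$ is nondecreasing in $y$, we have $g(X,T_0)\ge\chi(X)$ whenever $\xi\ge z-r$.

If $z\le0$, Lemma \ref{over} gives
\[
D_T\ge D_T-D_{T^{(c)}}\ge2\tau E[|\xi|g\,\one(z-r\le\xi<z)]\ge2\tau\{h(z)-h(z-r)\}E\chi .
\]
The claim follows from (\ref{tail}), since $r\to\infty$.

If $z>0$, then $D_T\ge\tau E[(2\xi-c\tau)\bar g(\xi)\one(\xi\ge z)]$, where $\bar g(\xi)=E(g\mid\xi)$ is nondecreasing. Since $E(\xi\mid\xi\ge z)\ge h(0)$, for large $n$ we have
\[
E[(2\xi-c\tau)\one(\xi\ge z)]\ge\{2-c\tau/h(0)\}h(z)\ge2(1-\eta)h(z).
\]
Given $\xi\ge z$, the nondecreasing functions $2\xi-c\tau$ and $\bar g(\xi)$ have nonnegative covariance, and $\bar g(\xi)\ge E\chi$. This proves the claim. \eop

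Choose an even probability density $K$ such that $\hat K$ is smooth and supported in $[-1,1]$, and $K(0)\ge(1-\eta)/(2\pi)$. One may take $K=|\hat p|^2/(2\pi)$, where $p$ is real, smooth, even and supported in $[-\frac12,\frac12]$, with $\int p^2=1$ and $(\int p)^2\ge1-\eta$. Now let
\[
\Omega^2=\tfrac12(1-\eta)\ln n,\qquad H(s)=\frac1{2\pi}\int\frac{\hat K(\omega/\Omega)}{\hat h(\omega)}e^{i\omega s}\,d\omega .
\]
Then $H$ is real, $\int H=1$, and
\begin{equation}\label{deconv}
\int h(s-t)H(s)\,ds=\Omega K(\Omega t).
\end{equation}
By Lemma \ref{fh}(2) and Cauchy's estimates, $1/\hat h$ and its first three derivatives are bounded by $Ce^{(\Omega+1)^2/2}$ on $[-\Omega,\Omega]$. Three integrations by parts give
\begin{equation}\label{A}
|H(s)|\le A(1+|s|)^{-3},\qquad A=C\Omega e^{(\Omega+1)^2/2}=n^{(1-\eta)/4+o(1)}.
\end{equation}
In particular $\tau A^2\to0$ and $A/r\to0$.

Let $b(s)=0$ for $s<1-r$, and $b(s)=\lambda\int_{1-r}^sH$ otherwise. Here $\lambda$ is chosen so that $b(\infty)=1$, and $\lambda\to1$ by (\ref{A}). Let $q$ be the probability density proportional to $(1+s^2)^{-1}\one(s\ge-r)$. Put
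\[
d(s)=b(s)-\one(s\ge0),\qquad B(s)=(1-\eta)\one(s\ge0)+\eta\int_{-\infty}^sq .
\]
Our estimator is
\begin{equation}\label{best}
\widetilde T=T_0-\tau^2\big\{g(X,T_0)B(T_0/\tau)+(1-\eta)^2\chi(X)\,d(T_0/\tau)\big\}.
\end{equation}
The jump of $B$ supplies the gain, and $d$ reshapes it. The continuous part of $B$ pays for the errors.

\begin{theorem}\label{spike}
Fix $k$, $0<c<c_k$ and $0<\eta<1$. For all sufficiently large $n$, $\widetilde T$ is improved and
\begin{equation}\label{profile}
D_{\widetilde T}(0,e^u)\ge2(1-\eta)^3E(c-e^{3\eta}W)_+\;\tau\,\Omega K(\Omega u/\tau),\qquad|u|\le\eta/2 .
\end{equation}
\end{theorem}
\pf Let $g_1$ and $g_2$ be the two terms in the braces of (\ref{best}), and let $Q(t)=\int h(s-t)q(s)\,ds$. The estimator $T_0-\tau^2g_1$ is the average, with respect to $dB(s)$, of the estimators in Lemma \ref{step}. By convexity of the loss, its relative improvement is at least
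\[
2(1-\eta)\tau\{(1-\eta)h(-t)+\eta Q(t)\}E\chi .
\]
Including $g_2$ adds $2\tau E(\xi g_2)-\tau^2E(2g_1g_2+g_2^2)$. By (\ref{ibp}),
\[
E[\xi\,d(t+\xi)]=\int h(s-t)b'(s)\,ds-h(-t).
\]
Also $|2g_1g_2+g_2^2|\le2c\chi(|d|+d^2)$. Since $X$ and $\xi$ are independent, the terms in $h(-t)$ cancel and
\begin{equation}\label{three}
D_{\widetilde T}\ge2\tau E\chi\,\Big\{(1-\eta)^2\!\int h(s-t)b'(s)\,ds+\eta(1-\eta)Q(t)-c\tau\!\int f(s-t)(|d|+d^2)(s)\,ds\Big\}.
\end{equation}
We show that all errors in the braces are $o(Q(t))$, uniformly in $t\in\mathbb R$.

\emph{The last term.} The function $d$ vanishes for $s<1-r$, and $|d(s)|\le CA(1+|s|)^{-2}$ by (\ref{A}). So $(|d|+d^2)(s)\le CA^2\min\{q(s-1),q(s+1)\}$. By (\ref{fbyh}), the last term of (\ref{three}) has size at most $C\tau A^2Q(t)=o(Q(t))$.

\emph{The first term for $t\ge-r/2$.} Here $Q(t)\ge C^{-1}(1+t^2)^{-1}$. By (\ref{deconv}), (\ref{A}) and (\ref{tail}),
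\[
\Big|\int h(s-t)b'(s)\,ds-\lambda\Omega K(\Omega t)\Big|\le CA\,h(1-r-t)\le CAe^{-(t+r)/4}.
\]
This is $o(Q(t))$, because $t+r\ge\max\{|t|,r/2\}$.

\emph{The first term for $t<-r/2$.} On $[1-r,-r/4]$ we have $|b'|\le C(A/r)q$. So this range contributes $o(Q(t))$. The range $s>-r/4$ contributes at most
\[
CA\,h(-r/4-t)\le CAe^{-r/16}h(1-r/2-t)
\]
in absolute value. On the other hand, integration over $[-r/2,1-r/2]$ gives $Q(t)\ge C^{-1}r^{-2}h(1-r/2-t)$. So the whole first term is $o(Q(t))$.

For large $n$ the term $\eta(1-\eta)Q(t)$ therefore absorbs all errors. At every $(\beta,\sigma)$ we obtain
\[
D_{\widetilde T}(\beta,\sigma)\ge2(1-\eta)^3\,\tau\,\Omega K(\Omega t)\,\one(t\ge-r/2)\,E_{\beta,\sigma}\chi\ \ge0 .
\]
Finally $E_{0,e^u}\chi=E(c-e^{u+2\eta}W)_+$, which gives (\ref{profile}). \eop

\section{Largest percentage risk improvement}\label{sec5}
We now combine the preceding results. For $k\le2$, the two bounds agree in each part of the following theorem.

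\begin{theorem}\label{summary}
Under squared error loss, with $k$ fixed and $n\to\infty$, the following hold.
\begin{itemize}
\item[(1)] $\kappa_k+o(1)\le2\pi\sqrt{2kn/\ln n}\;I_n(0)\le\bar\kappa_k+o(1)$.
\item[(2)] If $\ell_n\to0$ and $\ell_n\sqrt{n\ln n}\to\infty$, then $\kappa_k+o(1)\le kn\,\ell_nI_n(\ell_n)\le\bar\kappa_k+o(1)$.
\item[(3)] $E(k-W)_+^2+o(1)\le kn\,I_n(\infty)\le v_k(k)+o(1)$, and $T^*$ attains the lower bound.
\end{itemize}
\end{theorem}
\pf Let $\kappa'=2(1-\eta)^3E(c-e^{3\eta}W)_+$. It tends to $\kappa_k$ as $\eta\to0$ and $c\uparrow c_k$.

\textbf{(1)} The upper bound is Theorem \ref{peak}. For the lower bound, put $u=0$ in (\ref{profile}) and use $K(0)\ge(1-\eta)/(2\pi)$.

\textbf{(2)} The upper bound follows from Theorem \ref{area}. For the lower bound, fix $\varepsilon>0$. Move the target of $\widetilde T$ to $(0,e^y)$, and average the resulting estimators uniformly over $|y|\le(1+\varepsilon)\ell_n/2$. By convexity the average is improved. By (\ref{profile}), its relative improvement at $(0,e^u)$ with $|u|\le\ell_n/2$ is at least
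\[
\frac{\kappa'\tau^2}{(1+\varepsilon)\ell_n}\int_{|s|\le\varepsilon\ell_n\Omega/(2\tau)}K(s)\,ds .
\]
The integral tends to one, and $\varepsilon$ is arbitrary.

\textbf{(3)} Keeping only $u>0$ in (\ref{areabd}) gives $I_n(\infty)\le v_k(c)/(m-1)$. Let $c\downarrow k$. The lower bound is in Lemma \ref{steinlem}. \eop

\begin{example}
Let $k=2$, the case simulated in \cite{pbm}. At the target point, the leading terms of the relative improvements are as follows, with rounded constants.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Stein-type estimator $T^*$; also the best possible at all scales at once & $0.323/n$\\ \hline
$\mathrm{median}(T^*,0,T_0)$ & $0.305/\sqrt n$\\ \hline
$\mathrm{median}(T^{(c)},0,T_0)$, as $c\uparrow c_2$ & $0.677/\sqrt n$\\ \hline
Best possible among all improved estimators & $0.191\sqrt{\ln n/n}$\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{remark}
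The ratio of the last two entries is $\sqrt{\ln n/(4\pi)}$, which grows very slowly. So (\ref{main}) is not a numerical approximation at ordinary sample sizes. At such sizes the relevant results are the bound (\ref{areabd}) and the dominance of $\mathrm{median}(T^*,0,T_0)$, both of which are non-asymptotic.
\end{remark}

\section{Special sampling schemes}\label{sec6}
The proofs use only the structure (\ref{model}). Each of the three further schemes considered in \cite{pbm} has a sufficient statistic of this form.

\subsection{Record values}
Suppose that only the first $n$ upper record values $Y_{i1}<\dots<Y_{in}$ of each population are observed. Their increments are independent exponential variables. So (\ref{model}) holds with $X_i=Y_{i1}$, $S=\sum_i(Y_{in}-Y_{i1})$, $\beta_i=\theta_i$ and $m=k(n-1)$. Hence $I_n(\ell)$ is exactly the same as for complete samples. The wider range of improvement observed for records in \cite{pbm} reflects the change from $\beta_i=n\theta_i$ to $\beta_i=\theta_i$.

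\subsection{Type-II censoring}
Suppose that the $n$ smallest of $n_0$ lifetimes are observed in each population. Put $X_i=n_0X_{i(1)}$ and
\[
S=\sum_{i=1}^k\Big\{\sum_{j=1}^n(X_{i(j)}-X_{i(1)})+(n_0-n)(X_{i(n)}-X_{i(1)})\Big\}.
\]
The normalized spacings are independent exponential variables. So (\ref{model}) holds with $\beta_i=n_0\theta_i$ and $m=k(n-1)$. All results apply, with $n$ equal to the number of observed failures.

\subsection{Progressive Type-II censoring}
Suppose that $n_0$ units from each population are tested, and that $R_j$ survivors are withdrawn at the $j$-th failure time $Y_{ij}$, $j=1,\dots,n$. Put $X_i=n_0Y_{i1}$ and $S=\sum_{i,j}(R_j+1)(Y_{ij}-Y_{i1})$. The normalized spacings are again independent exponential variables with mean $\sigma$ (see \cite{ba}). So (\ref{model}) holds with $\beta_i=n_0\theta_i$ and $m=k(n-1)$. In particular $I_n(\ell)$ does not depend on the withdrawal plan.

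\section{Conclusions}\label{sec7}
We have studied how far the MRIE of the entropy of $k$ exponential populations can be improved under squared error loss, for fixed $k$ and large $n$. At given locations, the largest relative saving that holds for all scales has order $1/n$. At a single parameter point the largest saving has order $\sqrt{\ln n/n}$, and it is obtained with no loss anywhere else. For one or two populations the constants are exact. For $k\ge3$ the pointwise constant is determined only within a factor $1.3$, since the mixture representation (\ref{mix}) of the sharper prior is available to us only for $k\le2$. The exact constant for $k\ge3$, and the corresponding results for other loss functions, remain open.

\end{document}
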